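# Two Is the Threshold for Small Relaxations of $k$-Median

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $k$-median problem we open $k$ facilities in a metric space so as to minimize the total connection cost of the clients. The iterative randomized rounding of Byrka, Guo, Hu, Li, Wan and Wang loses a factor $2+\varepsilon$ against the standard LP, and later refinements go below $2$. These roundings open a constant number of extra facilities, which are then removed by an enumeration that takes place outside the LP. We ask whether a better relaxation could do the work of this last step.

We show that this is possible down to factor $2$ and no further. For every $\varepsilon>0$, a constant number of Sherali–Adams rounds has integrality gap at most $2+\varepsilon$, with no extra facilities. Conversely, every LP relaxation with gap $2-\varepsilon$ has size $2^{n^{\Omega(1)}}$, and every semidefinite relaxation with this gap has superpolynomial size. The lower bounds are unconditional. They apply to all relaxations in which distances and client demands appear only in the objective.

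Thus the best ratio of polynomial-size LPs and SDPs for metric $k$-median is exactly $2$, although polynomial-time algorithms now do better. The obstruction is a form of the pigeonhole principle: when $N+1$ pigeons occupy $N$ holes, at least two pigeons are not alone, but low-degree proofs can certify little more than one.

## 1 Introduction

An instance of $k$-median consists of facilities $F$, clients $C$ with demands $w_j\ge0$, a metric $d$ on $F\cup C$, and an integer $k$. We look for a set $S\subseteq F$ of at most $k$ facilities minimizing $\sum_j w_j\,d(j,S)$. The constraints of the standard LP depend only on $F$, $C$ and $k$, and the same holds for its lift-and-project strengthenings. In this work we determine how well any small relaxation of this kind can approximate the problem.

Section 1.1 explains how the question arises, and Section 1.2 answers it. Sections 1.3 and 1.4 cover related work and the ideas behind the proofs.

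### 1.1 Previous results

**Rounding with $k$ facilities.** A star with $k+1$ leaves shows that the gap of the standard LP is at least $2$ [13, 20]. Archer, Rajagopalan and Shmoys [1] proved that it is at most $3$, and Charikar and Li [9] gave an efficient rounding with factor $3.25$. We know of no published polynomial-size relaxation with a proved gap below $3$.

**Rounding with $k+O(1)$ facilities.** Li and Svensson [20] showed that a constant surplus of facilities can be removed at an arbitrarily small loss. Their reduction guesses parts of an optimal solution, so its guarantee is relative to the optimum rather than to an LP. Byrka et al. [6] gave an iterative rounding with constant surplus and cost at most $2+\varepsilon$ times the LP value. Combined with the reduction, it matches the $(2+\varepsilon)$-approximation of Cohen-Addad et al. [10].

**Factors below $2$.** The framework of [6] has since been refined to factor $1.9999$ [7], and a preprint of OpenAI [21] reaches $1+2/e+\varepsilon$, matching the hardness bound of [13]. Both again round the standard LP with constant surplus and then call the reduction of [20]. Buhai et al. [5] obtained $1.95$ by a different method.

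In the rounding algorithms only $O(1)$ facilities separate the LP guarantee from a true one. It is therefore natural to expect that a constant number of lift-and-project rounds would absorb the reduction and yield gap $1+2/e+\varepsilon$.

### 1.2 Our results

Let $n$ bound $|F|$ and $|C|$. Relaxations, their size and their gap are defined in Section 2. For the factor of [6], the reduction can indeed be absorbed.

**Theorem 1.1.** *For every $\varepsilon>0$ there is a constant $r$ such that $r$ rounds of Sherali–Adams on the standard LP have gap at most $2+\varepsilon$ for metric $k$-median. In particular, an explicit LP of size $n^{O(r)}$ has this gap.*

For any smaller factor it cannot.

**Theorem 1.2.** *There is an absolute constant $\delta>0$ such that, for every $\varepsilon\in(0,1)$ and all large $n$, there are $F,C,k$ with $|F|,|C|\le n$ for which every LP relaxation with gap at most $2-\varepsilon$ has size at least $2^{n^\delta}$.*

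**Theorem 1.3.** *For every $\varepsilon\in(0,1)$, every constant $b$ and all large $n$, there are $F,C,k$ with $|F|,|C|\le n$ for which every SDP relaxation with gap at most $2-\varepsilon$ has size at least $n^b$.*

**Corollary 1.4.** *The infimum of the gaps of polynomial-size LP relaxations of metric $k$-median is $2$. The same holds for SDP relaxations.*

Hence the algorithms of [5, 7, 21] outperform every polynomial-size SDP relaxation by a constant factor.

Our hard instances are stars with unit edges and demands in $\{0,1\}$. This has two further consequences.

- Deleting clients of demand zero preserves the optimum and cannot raise the value of the Sherali–Adams or Lasserre relaxation. So on unit-demand instances too, the worst-case gap of level $r$ of either hierarchy is at least $2$, and it tends to $2$ as $r\to\infty$.
- Map the leaves to orthonormal vectors and the hub to the origin. Squared distances then equal star distances, so Theorems 1.2 and 1.3 also hold for Euclidean $k$-means with given candidate centers.

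The general lower bounds use that both $d$ and $w$ appear only in the objective. We make no claim about arbitrary programs whose constraints depend on either. We also do not determine the gap of the standard LP itself.

### 1.3 Further related work

**Size of relaxations.** Yannakakis [23] related LP size to nonnegative rank. See [4] for the approximate version and [11, 12] for SDPs. Rothvoss [22] showed that exact LPs for matching are exponentially large. Tight thresholds for small LPs are known for Max-Cut [8, 15] and vertex cover [3]. We use the lifting theorems of Kothari, Meka and Raghavendra [15] and of Lee, Raghavendra and Steurer [18].

**Hierarchies and counting.** Hierarchies are known to reason poorly about knapsack constraints [14, 16]. Our functionals in Section 5 follow an idea found there, that rare heavy outcomes can conceal an infeasible typical outcome. Lemma 5.3 is a weak form, for larger alphabets, of Blekherman's description of symmetrized squares (see [19]).

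### 1.4 Overview of the techniques

**Opening at most $k$ facilities.** As in [20], we ask whether a reference solution has many centers that are cheap to close. If it does, we mix a little of a smaller solution into the LP solution, which makes room for the surplus of [6].

Otherwise almost every center serves a heavy, isolated cluster. We condition on client assignments until this stops revealing additional facilities. Each remaining cluster then holds almost one unit of opening, and its clients nearly agree on how to use it. The small deficits may still add up to whole facilities. We close a few clusters at random and send their clients to a neighboring cluster, which costs a factor $2$.

**Why the factor $2$ remains.** Suppose $k$ facilities serve the $k+1$ leaves of a star. A facility serving one leaf sits on it, and a facility serving several leaves moves to the hub. The cost is then the number of pigeons that share a hole.

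If $s$ holes hold $q$ pigeons each and the others hold at most one, the cost is $qs$ and there are $(q-1)s-1$ empty holes. A low-degree proof can see that the number of empty holes is nonnegative. This gives $qs\ge q/(q-1)$, and we show that it can see little more. We then encode the pigeons by a function of constant degree and hide it in a larger instance, so that the lifting theorems apply.

## 2 Preliminaries

Distinct points may be at distance zero. We assume $k\le|F|$ and write $g(U)=\sum_{i\in U}g_i$. Let $P_0$ be the polytope of the standard LP:
$$
y(F)\le k,\qquad \sum_{i\in F}x_{ij}=1\ \ \forall j,\qquad 0\le x_{ij}\le y_i\le1\ \ \forall i,j.
$$
The cost of a point is $\sum_jw_jV_j$, where $V_j=\sum_ix_{ij}d(i,j)$.

A *relaxation* for $(F,C,k)$ is a subset of $\mathbb R^{F\times C}$ containing the vector $x$ of every integral point of $P_0$. It is an *LP of size $R$* if it is an affine image of a polyhedron defined by $R$ inequalities and any number of equations. It is an *SDP of size $R$* if it is an affine image of an affine slice of the cone of $R\times R$ positive semidefinite matrices. Its *gap is at most $\rho$* if, for all metrics $d$ and demands $w$, each of its points costs at least $\mathrm{OPT}/\rho$.

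For the upper bound we need one earlier result.

**Theorem 2.1** ([6, Section 5.4 and Theorem 6.1]). *For every $\varepsilon>0$ there is an integer $c\ge1$ such that any point of $P_0$ can be rounded, in expected polynomial time, to a set $S$ with $|S|\le k+c$ and $\mathbb E\,d(j,S)\le(2+\varepsilon)V_j$ for every client $j$.*

In [6] the bound on $|S|$ holds with probability $1-O(\varepsilon)$. Repeating until it holds and rescaling $\varepsilon$ gives the form above.

For the lower bounds we need three results. A function on a product set has *degree at most $\ell$* if it is a sum of functions that each depend on at most $\ell$ coordinates. It is a *conical $\ell$-junta* if these functions can be taken nonnegative.

**Lemma 2.2** ([4, 11, 12, 23]). *Let the rows of a matrix be indexed by affine functions that are nonnegative on an LP (respectively SDP) of size $R$, and the columns by points of it. The matrix of their values has nonnegative (respectively psd) rank at most $R+1$.*

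**Theorem 2.3** ([15, Theorem 1.10]). *There are constants $c_1,c_2>0$ such that for all $m$ and $b\ge c_1\log m$ there is a gadget $g:\{0,1\}^b\times\{0,1\}^b\to\{0,1\}$ with the following property. Let $\phi:\{0,1\}^m\to\mathbb R_{\ge0}$ have mean $1$, and suppose $\phi+100/m$ is not a conical $\ell$-junta. Then the matrix*
$$
(u,v)\mapsto\phi\big(g(u_1,v_1),\dots,g(u_m,v_m)\big)
$$
*has nonnegative rank at least $2^{c_2b(\ell-8\deg\phi)}$.*

**Theorem 2.4** ([18, Theorem 1.8]). *Suppose $\phi:\{0,1\}^m\to\mathbb R_{\ge0}$ is not a sum of squares of functions of degree at most $\ell$. For $M\ge2m$, the matrix $(I,\xi)\mapsto\phi(\xi_I)$, indexed by $m$-subsets $I\subseteq[M]$ and strings $\xi\in\{0,1\}^M$, has psd rank at least $c_\phi(M/\log M)^{\ell/2}$, where $c_\phi>0$ depends only on $\phi$.*

**Organization.** Section 3 proves Theorem 1.1. Section 4 constructs the hard instances, Section 5 proves the degree lower bounds, and Section 6 derives Theorems 1.2 and 1.3.

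## 3 Rounding a lifted LP with at most $k$ open facilities

We use a relaxation that is no stronger than Sherali–Adams. For $r\ge1$ let
$$
P_r=\bigcap_{j\in C}\operatorname{conv}\bigcup_{i\in F}\big(P_{r-1}\cap\{x_{ij}=1\}\big).
$$
It contains all integral points of $P_0$, and Balas's formulation for unions of polytopes [2] describes it with size $n^{O(r)}$. Level $r$ of Sherali–Adams is contained in $P_r$, because conditioning on the facility that serves $j$ costs one level.

To *query* a client $j$ at a point of $P_r$, take the convex decomposition for $j$ and move to the part with $x_{ij}=1$ with probability $x_{ij}$. We call $i$ the *answer*. The new point lies in $P_{r-1}$, and the sequence of points is a martingale. Once $i$ has been an answer, $y_i$ stays equal to $1$.

This section proves the following statement.

**Theorem 3.1.** *Let $0<\varepsilon\le1/10$ and let $c$ be as in Theorem 2.1. There is $r=O(c/\varepsilon^{14})$ with the following property. Given a point of $P_r$ of cost $V$ and a set $A$ of $k$ facilities of cost $\Gamma$, we can sample in expected polynomial time a set of at most $k$ facilities with expected cost at most $(2+O(\varepsilon))V+O(\varepsilon)\Gamma$.*

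Taking $A$ optimal and rescaling $\varepsilon$ proves Theorem 1.1. Taking $A$ to be any constant-factor approximation makes the whole rounding efficient.

We assume $V\le\Gamma$ and $\Gamma>0$, since otherwise we return $A$. We also assume $k\ge2$: for $k=1$ we have $x_{ij}=y_i$, and it suffices to sample one facility from $y$.

### 3.1 Cheap centers

Assign each client to a nearest center of $A$. For $a\in A$, let $W_a$ be the demand assigned to $a$, and let $L_a=d(a,A\setminus\{a\})$. Put $m=\lceil c/\varepsilon\rceil$, and call $a$ *cheap* if $W_aL_a\le\Gamma/m$.

**Lemma 3.2.** *Theorem 3.1 holds if at least $3m$ centers are cheap.*

*Proof.* Join each center to one nearest other center. Each component of this graph has at most one cycle, so the graph is $3$-colorable. Close $m$ cheap centers of one color and send their clients to the chosen neighbors. This gives a solution with $k-m$ facilities and cost at most $2\Gamma$.

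Mix it, with weight $\varepsilon$, into the given point. The result has total opening at most $k-\varepsilon m\le k-c$ and cost at most $V+2\varepsilon\Gamma$. Apply Theorem 2.1 with budget $k-c$. ∎

From now on fewer than $3m$ centers are cheap. For every other center define a ball and a core,
$$
B_a=\{i\in F:d(i,a)\le\varepsilon^2L_a\},\qquad Q_a=\{j\in C:d(j,a)\le\varepsilon^3L_a\}.
$$
The balls are disjoint, and all clients in $Q_a$ are assigned to $a$.

Let $G$ be the set of non-cheap centers with $w(Q_a)\ge W_a/2$. A non-cheap center outside $G$ contributes more than $\varepsilon^3\Gamma/(2m)$ to the cost of $A$. Hence
$$
k-|G|\le3m+2m/\varepsilon^3. \tag{1}
$$

For $a\in G$ define the following linear functions of the current point:
$$
\mu_a(i)=\frac1{w(Q_a)}\sum_{j\in Q_a}w_jx_{ij},\qquad T_a=\sum_{i\in F}\mu_a(i)\,d(a,i).
$$
So $\mu_a$ is a probability distribution with $\mu_a\le y$. At the initial point the triangle inequality gives $\sum_{a\in G}w(Q_a)T_a\le V+\Gamma\le2\Gamma$. Since $w(Q_a)L_a\ge\Gamma/(2m)$, we initially have
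$$
\sum_{a\in G}T_a/L_a\le4m. \tag{2}
$$

### 3.2 Revealing facilities by queries

We maintain the set $O$ of all answers so far and a set $H\subseteq G$. The *active* centers are $D=\{a\in H:B_a\cap O=\emptyset\}$. Progress is measured by
$$
X=|O|-|H\setminus D|.
$$
Neither adding a facility to $O$ nor removing a center from $H$ decreases $X$.

Set $\gamma=\varepsilon^6$, $R=\lceil5m/(\gamma^2\varepsilon)\rceil$ and $r=2R$. A pair of clients $(j,j')$, possibly equal, is *productive* if querying $j$, then $j'$, and adding both answers to $O$ increases $X$ with probability at least $\gamma$.

> **Algorithm 1: Rounding a point of $P_r$**
>
> 1. $O\gets\emptyset$, $H\gets G$.
> 2. Repeat $R$ times:
>    - Remove from $H$ every $a$ with $T_a>\gamma L_a$.
>    - If no pair is productive, round as in Section 3.3 and return the result.
>    - Query a productive pair and add both answers to $O$.
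> 3. Return $A$.

**Lemma 3.3.** *Algorithm 1 reaches Line 3 with probability at most $\varepsilon$.*

*Proof.* By Markov's inequality, $y(B_a)\ge\mu_a(B_a)\ge1-T_a/(\varepsilon^2L_a)$. At all times $k\ge|O|+\sum_{a\in D}y(B_a)$, and therefore
$$
X\le k-|H|+\sum_{a\in G}\frac{T_a}{\varepsilon^2L_a}.
$$
Each $T_a$ is a nonnegative martingale. By the maximal inequality and (2), the expected number of centers ever removed from $H$ is at most $4m/\gamma$. Using (1) and (2), at termination
$$
\mathbb E X\le3m+2m/\varepsilon^3+4m/\gamma+4m/\varepsilon^2\le5m/\gamma.
$$
Initially $X=0$, and each queried pair raises $X$ by at least $\gamma$ in conditional expectation. So the expected number of queried pairs is at most $5m/\gamma^2\le\varepsilon R$. Reaching Line 3 requires $R$ of them. ∎

Now fix a state in which no pair is productive. Every active center has $T_a\le\gamma L_a$, and hence $\mu_a(F\setminus B_a)\le\varepsilon^4$.

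**Lemma 3.4.** *For every client $j$:*

1. *$j$ sends mass less than $\gamma$ outside $O\cup\bigcup_{a\in D}B_a$;*
2. *$\sum_{i\in B_a}(x_{ij}-\mu_a(i))_+\le2\varepsilon^4$ for every $a\in D$.*

*Proof.* An answer outside $O\cup\bigcup_{a\in D}B_a$ increases $X$. This proves the first part.

For the second, choose $j'\in Q_a$ with probability proportional to its demand, and query $j$ and then $j'$. The answers $I$ and $I'$ have distributions $(x_{ij})_i$ and $\mu_a$. Two distinct answers in $B_a$ increase $X$. So the sum is at most
$$
\Pr[I\in B_a,\ I'\ne I]\le\gamma+\mu_a(F\setminus B_a)\le2\varepsilon^4.\qquad∎
$$

### 3.3 Closing active centers

For $a\in D$, let $\nu(a)$ be a nearest other active center and let $\Lambda_a=d(a,\nu(a))\ge L_a$. If $|D|=1$, put $\Lambda_a=\infty$. As in [9], we use the disjoint bundles
$$
U_a=\{i\in F\setminus O:d(i,a)<\Lambda_a/2\}\supseteq B_a.
$$
Let $u_a=1-\mu_a(U_a)\le\varepsilon^4$ and $u=\sum_{a\in D}u_a$. Since $\sum_{a\in D}(1-u_a)\le k-|O|$, the integer $h=|O|+|D|-k$ is at most $u$. In particular, $h\le0$ when $|D|\le1$.

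**Lemma 3.5.** *We can randomly drop $\max\{h,0\}$ active centers so that $\nu(a)$ is kept whenever $a$ is dropped, and each $a$ is dropped with probability at most $u_a/(1-3\varepsilon^2)$.*

*Proof.* Assume $h\ge1$. Call $b$ *popular* if $\sum_{a:\nu(a)=b}u_a>\varepsilon^2$. There are at most $u/\varepsilon^2$ popular centers, so their $u$-values sum to at most $\varepsilon^2u$. Exclude them.

Now draw $h$ times among the centers not yet excluded, with probabilities proportional to $u_a$. After drawing $b$, exclude $b$, $\nu(b)$ and $\nu^{-1}(b)$. These have total value at most $2\varepsilon^4+\varepsilon^2\le2\varepsilon^2$. As $h\le u$, the available value is always at least $(1-3\varepsilon^2)u$. A union bound over the $h$ draws finishes the proof. ∎

The output $S$ consists of $O$ and, for each kept center $a\in D$, one facility drawn independently from $\mu_a$ conditioned on $U_a$. By the choice of $h$, we have $|S|\le k$.

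### 3.4 Analysis of the connection cost

The factor $2$ appears in the next lemma.

**Lemma 3.6.** *If $a\in D$ and $v$ is a point with $d(v,a)\le\varepsilon^3L_a$, then*
$$
\mathbb E\,d(v,S)\le(2+\varepsilon)\sum_i\mu_a(i)\,d(v,i).
$$
*In particular, $\mathbb E\,d(a,S)\le3\gamma L_a$.*

*Proof.* The event that $a$ is kept contributes at most $\frac1{1-u_a}\sum_{i\in U_a}\mu_a(i)d(v,i)$.

If $a$ is dropped, then $\nu(a)$ opens a facility. Its expected distance from $\nu(a)$ is at most $2T_{\nu(a)}\le2\gamma L_{\nu(a)}\le2\gamma\Lambda_a$. So the conditional expectation of $d(v,S)$ is at most
$$
\beta=\min\{d(v,O),\ (1+2\varepsilon^3)\Lambda_a\}.
$$
Every $i\notin U_a$ lies in $O$ or has $d(v,i)\ge(\frac12-\varepsilon^3)\Lambda_a$. In both cases $\beta\le\frac{1+2\varepsilon^3}{1/2-\varepsilon^3}\,d(v,i)$. Thus the event that $a$ is dropped contributes at most
$$
\frac{u_a\beta}{1-3\varepsilon^2}\le(2+\varepsilon)\sum_{i\notin U_a}\mu_a(i)\,d(v,i).\qquad∎
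$$

**Lemma 3.7** (Core clients). *For every $a\in D$,*
$$
\sum_{j\in Q_a}w_j\sum_i\mu_a(i)\,d(j,i)\le\sum_{j\in Q_a}w_j\big((1+4\varepsilon)V_j+4\varepsilon^4d(j,A)\big).
$$

*Proof.* By the definition of $\mu_a$,
$$
\sum_{j\in Q_a}w_j\sum_i(\mu_a(i)-x_{ij})\,d(a,i)=0.
$$
Replacing $d(a,i)$ by $d(j,i)$ changes the inner sum by at most $d(j,a)\sum_i|\mu_a(i)-x_{ij}|$. By Lemma 3.4(2), this is at most
$$
d(j,a)\Big(4\varepsilon^4+2\sum_{i\notin B_a}x_{ij}\Big).
$$
For $i\notin B_a$ we have $d(j,i)\ge(\varepsilon^2-\varepsilon^3)L_a\ge d(j,a)/(2\varepsilon)$. Hence the change is at most $4\varepsilon^4d(j,A)+4\varepsilon V_j$. ∎

**Lemma 3.8** (Other clients). *If $j\notin\bigcup_{a\in D}Q_a$, then $\mathbb E\,d(j,S)\le(1+O(\varepsilon))V_j$.*

*Proof.* Call $i$ *good* if $i\in O$, or if $i\in B_a$ for some $a\in D$ and $d(i,a)\le\varepsilon d(j,a)$.

Suppose $i\in B_a$ is not good, where $a\in D$. Then $d(j,a)<\varepsilon L_a$, which holds for at most one $a$. Also $d(i,a)>\varepsilon^4L_a$, because $j\notin Q_a$. By Markov's inequality, such facilities have $\mu_a$-mass at most $\varepsilon^2$.

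By Lemma 3.4, client $j$ therefore sends mass at most $\gamma+2\varepsilon^4+\varepsilon^2\le\varepsilon$ to facilities that are not good. So some good $i$ has $d(j,i)\le V_j/(1-\varepsilon)$. If $i\in O$, we are done. Otherwise $d(j,a)\le d(j,i)/(1-\varepsilon)$ for the corresponding $a$, and Lemma 3.6 gives
$$
\mathbb E\,d(j,S)\le d(j,a)+3\gamma L_a\le(1+3\varepsilon^3)\,d(j,a).\qquad∎
$$

*Proof of Theorem 3.1.* By Lemmas 3.6–3.8, rounding at a point of cost $V'$ has expected cost at most $(2+O(\varepsilon))V'+O(\varepsilon)\Gamma$. The cost of the current point is a nonnegative martingale starting at $V$. By Lemma 3.3, Line 3 adds at most $\varepsilon\Gamma$ to the expectation. ∎

## 4 From pigeons to $k$-median instances

All metrics in this section are stars. The hub is at distance $1$ from every leaf, and distinct leaves are at distance $2$.

**Claim 4.1.** *If $k$ facilities are placed on the vertices of a star with $k+1$ leaves, then the distances from the leaves to their nearest facilities sum to at least $2$.*

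*Proof.* If the hub is empty, some empty leaf pays $2$. Otherwise two leaves are empty and pay $1$ each. ∎

### 4.1 A cost function of constant degree

Fix $N\ge2$. Take a star with leaves $u_{j,i}$ and $v_{j,i}$ for $j\in[N+1]$ and $i\in[N]$. By convention, $u_{N+2,i}$ denotes the hub. We place *tokens* on the star, each restricted to a short menu of positions. Objects with indices out of range are omitted below.

- The row token $R_{j,i}$, for $j\in[N+1]$ and $i\in[N-1]$, has menu $\{u_{j,i},u_{j,i+1}\}$.
- The column token $K_{j,i}$, for $j\in[N+2]$ and $i\in[N]$, has menu $\{v_{j,i},u_{j,i},v_{j-1,i}\}$.

There are $\kappa=2N(N+1)-1$ tokens and $\kappa+1$ leaves. Each leaf has a list of at most four tokens:
$$
\operatorname{list}(u_{j,i})=\{R_{j,i-1},R_{j,i},K_{j,i},K_{N+2,i}\},\qquad \operatorname{list}(v_{j,i})=\{K_{j,i},K_{j+1,i}\}.
$$
For each token $t$, fix a surjection $\operatorname{pos}_t$ from $\{0,1\}^2$ onto its menu. For $z=(z_t)_t\in\{0,1\}^{2\kappa}$ define
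$$
f_N(z)=\sum_{\text{leaves }v}\ \min_{t\in\operatorname{list}(v)}d\big(v,\operatorname{pos}_t(z_t)\big).
$$
Then $\deg f_N\le8$, and $2\le f_N\le2(\kappa+1)$ by Claim 4.1.

**Lemma 4.2.** *Every map $\sigma:[N+1]\to[N]$ from pigeons to holes has an encoding $z(\sigma)$ such that:*

1. *each bit of $z(\sigma)$ is a function of a single value $\sigma(j)$ or a single set $\sigma^{-1}(i)$;*
2. *$f_N(z(\sigma))$ is the number of pigeons that are not alone in their hole.*

*Proof.* Put $R_{j,i}$ on $u_{j,i}$ if $i<\sigma(j)$, and on $u_{j,i+1}$ otherwise. This covers every $u_{j,i}$ with $i\ne\sigma(j)$.

Let $\chi(i)=j$ if $\sigma^{-1}(i)=\{j\}$, and let $\chi(i)=N+2$ if $|\sigma^{-1}(i)|\neq1$. Put $K_{j,i}$ on $v_{j,i}$, $u_{j,i}$ or $v_{j-1,i}$ according as $j<\chi(i)$, $j=\chi(i)$ or $j>\chi(i)$. This covers every $v_{j,i}$.

It remains to consider $u_{j,i}$ with $i=\sigma(j)$. If $j$ is alone, this leaf holds $K_{j,i}$ and pays $0$. Otherwise it is empty and $K_{N+2,i}$ is on the hub, so it pays $1$. ∎

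### 4.2 Hiding the function in a larger instance

For $\xi\in\{0,1\}^M$ and an *address* $\alpha\in[M]^2$, write $\xi_\alpha=(\xi_{\alpha_1},\xi_{\alpha_2})$. If $\pi$ assigns an address to every token, let $\xi\circ\pi=(\xi_{\pi(t)})_t$.

**Lemma 4.3.** *For all $N\ge2$ and $M\ge1$ there are $F,C,k$ with $|F|,|C|=O(N^2M^8)$ and the following property. Let $1\le\theta\le2$. If $(F,C,k)$ has an LP (respectively SDP) relaxation of size $R$ and gap at most $2/\theta$, then the matrix*
$$
(\pi,\xi)\mapsto f_N(\xi\circ\pi)-\theta
$$
*has nonnegative (respectively psd) rank at most $R+1$.*

*Proof.* The facilities are the triples $(t,\alpha,\beta)$ of a token, an address and $\beta\in\{0,1\}^2$. There is a *guard* client $(t,\alpha)$ for every token and address. There is a *main* client $(v,(\alpha_t)_{t\in\operatorname{list}(v)})$ for every leaf $v$ and every choice of addresses for its list. Set $k=\kappa M^2$.

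*The solution for $\xi$.* Open the $k$ facilities $(t,\alpha,\xi_\alpha)$, and connect the guard $(t,\alpha)$ to $(t,\alpha,\xi_\alpha)$. Connect the main client $(v,(\alpha_t)_t)$ to $(t,\alpha_t,\xi_{\alpha_t})$, where $t\in\operatorname{list}(v)$ minimizes the distance from $v$ to $\operatorname{pos}_t(\xi_{\alpha_t})$. This solution does not depend on $\pi$.

*The objective for $\pi$.* Extend the star of Section 4.1 as follows.

- For each pair $(t,\alpha)$ with $\alpha\ne\pi(t)$, add a new leaf. Place on it the four facilities $(t,\alpha,\beta)$ and the guard $(t,\alpha)$, with demand $1$.
- Place each facility $(t,\pi(t),\beta)$ on $\operatorname{pos}_t(\beta)$.
- On each original leaf $v$, place the main client $(v,(\pi(t))_{t\in\operatorname{list}(v)})$, with demand $1$.
- Place all other clients on the hub, with demand $0$.

The star now has $\kappa(M^2-1)+\kappa+1=k+1$ leaves, each of demand $1$. By Claim 4.1, $\mathrm{OPT}\ge2$, so every point of the relaxation costs at least $\theta$.

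Under this objective, the solution for $\xi$ pays $0$ for the guards and exactly $f_N(\xi\circ\pi)$ for the main clients. Lemma 2.2 completes the proof. ∎

## 5 Degree lower bounds

In this section we show that low-degree certificates cannot prove a bound on $f_N$ much above $1$.

**Theorem 5.1.** *Let $q\ge5$ be an integer, let $\theta>q/(q-4)$, and let $\ell\ge1$.*

1. *If $N\ge2q^2\ell$, then $f_N-\theta$ is not a conical $\ell$-junta.*
2. *If $N$ is large enough in terms of $q$ and $\ell$, then $f_N-\theta$ is not a sum of squares of functions of degree at most $\ell$.*

For an integer $1\le s\le(N+1)/q$, let $\Omega_s$ be the set of maps $\sigma$ with $s$ holes of load $q$ and all other loads at most $1$. Such a map has $N+1-qs$ holes of load $1$ and $(q-1)s-1$ empty holes. By Lemma 4.2, $f_N(z(\sigma))=qs$ on $\Omega_s$.

Write $(t)_a=t(t-1)\cdots(t-a+1)$, and define the polynomials
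$$
p_{a,b,e}(s)=(N+1-qs)_a\,\big((q-1)s-1\big)_b\,(s)_e.
$$
They are nonnegative at the integers $1\le s\le(N+1)/q$. We will also evaluate them at the impossible value $s=0$. There they are negative only if $e=0$ and $b$ is odd, in which case
$$
p_{a,b,0}(0)=-(N+1)_a\,b!. \tag{3}
$$
For comparison, when $a\le N+1$,
$$
\frac{p_{a,b,0}(s)}{(N+1)_a\,b!}=\rho_a(s)\binom{(q-1)s-1}{b},\qquad\text{where }\ \rho_a(s)=\frac{(N+1-qs)_a}{(N+1)_a}. \tag{4}
$$

### 5.1 Conical juntas

*Proof of Theorem 5.1(1).* Suppose $f_N-\theta$ is a conical $\ell$-junta. To learn a bit of $z(\sigma)$ it suffices to read the contents of one hole, either a fixed hole or the hole of a fixed pigeon. So $f_N(z(\sigma))-\theta$ is a nonnegative combination of indicators of events
$$
\{\sigma^{-1}(i)=Y_i\text{ for all }i\in I\},\qquad |I|\le\ell.
$$
We may discard the events in which the sets $Y_i$ overlap or have a size outside $\{0,1,q\}$.

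Suppose $a$ of the sets have size $1$, $b$ are empty, and $e$ have size $q$. For uniform $\sigma\in\Omega_s$, the holes in $I$ have the right loads with probability $p_{a,b,e}(s)/(N)_{|I|}$. Given this, the probability that they hold the right pigeons does not depend on $s$. Averaging over $\Omega_s$ gives
$$
qs-\theta=\sum_{a+b+e\le\ell}\lambda_{a,b,e}\,p_{a,b,e}(s),\qquad\lambda_{a,b,e}\ge0. \tag{5}
$$
Both sides have degree at most $\ell$ and agree at more than $\ell$ points. So (5) is a polynomial identity.

Consider the functional $\Phi(p)=\sum_{s=0}^{\ell}(q-3)^{-s}p(s)$. We claim that it is nonnegative on every term of (5). Only $e=0$ with odd $b$ needs checking, and there the summand $s=b$ already outweighs the summand $s=0$. Indeed,
$$
\rho_a(b)=\prod_{i=0}^{qb-1}\Big(1-\frac a{N+1-i}\Big)\ge\Big(1-\frac{2\ell}N\Big)^{qb}\ge\Big(1-\frac1q\Big)^b,
\qquad\binom{(q-1)b-1}{b}\ge(q-2)^b.
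$$
Since $(1-1/q)(q-2)\ge q-3$, the claim follows from (3) and (4).

Therefore $\theta\le q\,\Phi(s)/\Phi(1)$. The ratio $\Phi(s)/\Phi(1)$ is the mean of a truncated geometric distribution, so it is at most the untruncated mean $1/(q-4)$. This contradicts the choice of $\theta$. ∎

### 5.2 Sums of squares

A squared polynomial can vanish at the values of $s$ used above. We therefore spread the weight over many scales.

**Lemma 5.2.** *Let $D\ge1$ be an integer, $J=2Dq$, $B=8Dq$ and $s_i=B^i$. Every real polynomial $g$ of degree at most $D$ satisfies*
$$
\frac1J\sum_{i=1}^Jg(s_i)^2\ge\Big(1-\frac1q\Big)g(0)^2.
$$

*Proof.* Assume $g(0)\ne0$, and write $g(s)=g(0)\prod_\zeta(1-s/\zeta)$ over the complex roots. For $s>0$, a factor has modulus at least $1-2/B$ unless $2|\zeta|/B<s<2|\zeta|$. This interval contains at most one $s_i$.

So at least $J-D=(1-\frac1{2q})J$ indices satisfy
$$
g(s_i)^2\ge(1-2/B)^{2D}g(0)^2\ge\Big(1-\frac1{2q}\Big)g(0)^2.\qquad∎
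$$

We also need to know the form of an averaged square. The *histogram* of a word in $\Sigma^K$ records how often each letter occurs.

**Lemma 5.3.** *Let $\Sigma$ be finite and let $g:\Sigma^K\to\mathbb R$ have degree at most $D\le K$. As a function of the histogram $\nu$, the average of $g^2$ over the words with histogram $\nu$ is a finite sum of terms*
$$
h(\nu)^2\prod_{\tau\in\Sigma}(\nu_\tau)_{m_\tau},
$$
*where $\sum_\tau m_\tau=D$ and $h$ is a real polynomial of degree at most $D$.*

*Proof.* Let $W$ be the space of functions of degree at most $D$, with the standard inner product. For a $D$-subset $I\subseteq[K]$, let $\Pi_I$ average a function over all permutations of the coordinates outside $I$. This is an orthogonal projection. It preserves $W$ and commutes with multiplication by any function of the histogram.

The operator $T=\sum_I\Pi_I$ is positive definite on $W$. Indeed, if $\Pi_Ig=0$ for all $I$, then $g$ is orthogonal to every function of $D$ coordinates, and hence to $W$. So we can write $g=T^{1/2}g'$ with $g'\in W$. If $E$ is the indicator of a histogram class, then
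$$
\|Eg\|^2=\langle Eg',TEg'\rangle=\sum_I\|E\,\Pi_Ig'\|^2.
$$

Fix $I$ and the letters on $I$, and let $(m_\tau)$ be their histogram. A uniform word with histogram $\nu$ has these letters on $I$ with probability $\prod_\tau(\nu_\tau)_{m_\tau}/(K)_D$. Given this event, the probability of prescribed letters in $j\le D$ further positions is a polynomial in $\nu$ of degree $j$. So on this event $\Pi_Ig'$ equals a polynomial in $\nu$ of degree at most $D$. Summing over $I$ and the letters on $I$ proves the lemma. ∎

*Proof of Theorem 5.1(2).* Suppose $f_N-\theta$ is a sum of squares of functions of degree at most $\ell$. We average first over the pigeons and then over the holes.

Consider maps $\sigma\in[N]^{N+1}$ with all loads at most $q$. By Möbius inversion, any function of $\sigma^{-1}(i)$ agrees on these maps with a linear combination of the indicators of $Y\subseteq\sigma^{-1}(i)$, where $|Y|\le q$. So each bit of $z(\sigma)$ agrees with a function of degree at most $q$. Hence $f_N(z(\sigma))-\theta$ agrees on these maps with a sum of squares of functions of degree at most $q\ell$.

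Apply Lemma 5.3, noting that the histogram of $\sigma$ is its vector of loads $\nu$. For every load vector occurring in $\Omega_s$, this expresses $qs-\theta$ as a fixed sum of terms $h(\nu)^2\omega(\nu)$. Here $h$ has degree at most $q\ell$, and $\omega$ is nonnegative on $\{0,1,q\}^N$ and depends on at most $q\ell$ loads. Each term is thus the square of $h\sqrt\omega$, a function of degree at most $D=2q\ell$ on $\{0,1,q\}^N$.

Apply Lemma 5.3 again, now with alphabet $\{0,1,q\}$. The three entries of the histogram are affine in $s$, so we obtain a finite sum
$$
qs-\theta=\sum p_{a,b,e}(s)\,g(s)^2,\qquad a+b+e=D,\quad\deg g\le D. \tag{6}
$$
For large $N$ this holds at more than $3D$ values of $s$, so it is a polynomial identity.

Take $s_1,\dots,s_J$ from Lemma 5.2. Let $N$ be so large that $qs_J\le N+1$ and $\rho_a(s_i)\ge1-1/q$ for all $a\le D$ and all $i$. Define
$$
\Psi(p)=p(0)+\frac1{(q-4)J}\sum_{i=1}^J\frac{p(s_i)}{s_i}.
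$$
We claim that $\Psi$ is nonnegative on every term of (6). Again only $e=0$ with odd $b$ needs checking. Since $1\le b\le D<(q-1)s_i-1$, the binomial coefficient in (4) is at least $(q-1)s_i-1\ge(q-2)s_i$. By (3), (4) and Lemma 5.2,
$$
\frac{\Psi(p_{a,b,0}\,g^2)}{(N+1)_a\,b!}\ge\Big(-1+\frac{q-2}{q-4}\Big(1-\frac1q\Big)^2\Big)g(0)^2\ge0.
$$
Hence $\Psi(qs-\theta)\ge0$. But $\Psi(qs)=q/(q-4)<\theta$ and $\Psi(1)\ge1$, a contradiction. ∎

## 6 Putting everything together

Given $\varepsilon\in(0,1)$, set $\theta=1+\varepsilon/2$ and $q=\lceil16/\varepsilon\rceil+5$. Then $2-\varepsilon\le2/\theta$ and $q/(q-4)<1+\varepsilon/4$. Also $f_N-\theta>0$ everywhere.

*Proof of Theorem 1.2.* Add unused variables so that $f_N$ has $m=N^3$ of them. Let $\mu=O(N^2)$ be the mean of $f_N-\theta$, and put $\phi=(f_N-\theta)/\mu$. Then $\phi+100/m$ is a positive multiple of $f_N-\theta'$, where $\theta'=\theta-O(1/N)$. For large $N$, Theorem 5.1(1) shows that it is not a conical $\ell$-junta for $\ell=\lfloor N/(2q^2)\rfloor$.

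Take $b=\lceil c_1\log m\rceil$. Since $\deg\phi\le8$, the matrix of Theorem 2.3 has nonnegative rank $2^{\Omega(N/q^2)}$.

Let $M=m2^b$, and identify $[M]$ with $[m]\times\{0,1\}^b$. To a row $u$ associate the addresses $\pi$ that read the $l$-th variable from position $(l,u_l)$. To a column $v$ associate the string with $\xi_{(l,u')}=g(u',v_l)$. The entry at $(u,v)$ is then $(f_N(\xi\circ\pi)-\theta)/\mu$.

By Lemma 4.3, every LP relaxation of the corresponding $(F,C,k)$ with gap at most $2-\varepsilon$ has size $2^{\Omega(N/q^2)}$. The numbers of facilities and clients are at most $N^{c_3}$ for an absolute constant $c_3$. Choosing $N=\lfloor n^{1/c_3}\rfloor$ proves the theorem with $\delta=1/(2c_3)$. ∎

*Proof of Theorem 1.3.* Fix a positive integer $\ell>16b$, and fix $N$ as in Theorem 5.1(2). The matrix of Theorem 2.4 for $\phi=f_N-\theta$ is a submatrix of the matrix in Lemma 4.3. Choose $M=\Theta(n^{1/8})$ so that $|F|,|C|\le n$. Every SDP relaxation with gap at most $2-\varepsilon$ then has size at least $c_\phi(M/\log M)^{\ell/2}-1$, which exceeds $n^b$ for large $n$. ∎

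In particular, Theorem 1.3 applies to every fixed level of the Lasserre hierarchy [17], as claimed in Section 1.2.
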